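# Lower and upper bounds for the best quadratic regularization of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Cuesta proved that the central path remains well defined when a diagonal term $\frac12x^TQx$ is added to the logarithmic barrier, and observed that its trajectory depends on $Q$. We determine how much the best choice of $Q$ can gain when one matrix, of any magnitude but constant along the path, must serve $r$ objectives over a polytope with $n$ nonnegative variables. We count the straight steps needed to reach a prescribed accuracy from the regularized center, inside a multiplicative neighborhood of prescribed width $K\ge4n$. For two objectives, every diagonal $Q$ may need $2^{\Omega(n)}$ steps on one of them, although some positive semidefinite $Q$ always needs at most one step on each. For general positive semidefinite matrices the worst case is $\Theta(n^{\lfloor (r-1)/2\rfloor})$ for fixed $r\ge3$, and $(n/r)^{\Theta(r)}$ for $3\le r\le n/8$. The last two lower bounds extend to convex polynomials of bounded degree added to self-concordant barriers of bounded parameter.

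*Key words:* interior-point methods, regularized central path, straight line complexity, lower bounds

## 1. Introduction

We study linear programs

$$
\min\ c^Tx\quad\text{s. to}\quad x\in P=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\tag{1}
$$

where $P$ is bounded and contains a positive vector. The *gap* of $x\in P$ is $c^Tx$ minus the optimal value. Given a differentiable convex function $R$ and $\mu\in(0,\infty]$, let $x(\mu)$ be the unique solution of

$$
\min\ \frac{c^Tx}{\mu}+R(x)-\sum_{i=1}^n\ln x_i\quad\text{s. to}\quad Ax=b,\ x>0.\tag{2}
$$

These points form the regularized central path. It starts at the regularized center $x(\infty)$, which does not depend on $c$.

The choice $R(x)=\frac12x^TQx$, with $Q$ diagonal and positive semidefinite, was introduced by Castro and Cuesta [8] to improve a preconditioner. In [7] they proved that this path exists, is unique, and converges to a strictly complementary solution. Their examples show that $Q$ can change both its trajectory and its limit. It is then natural to ask whether $Q$ can be chosen to make the path easy to follow.

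To measure this, call $x,x'\in P$ *$K$-close* if $x/K\le x'\le Kx$. Let $\mathcal N_K$ be the set of points of $P$ that are $K$-close to some $x(\mu)$. Given an accuracy $\tau>0$, a polygonal curve is *admissible* if it lies in $\mathcal N_K$, starts $K$-close to $x(\infty)$, and ends at a point of gap at most $\tau$. Define

$$
S(c,R)=\text{the least number of segments of an admissible curve}.\tag{3}
$$

The dependence on $K$ and $\tau$ is left implicit, and we write $S(c,Q)$ when $R(x)=\frac12x^TQx$. This is a version of the straight line complexity of [2]. It bounds from below the number of iterations of any method whose trajectory is admissible, however its steps are computed.

For $Q=0$, exponential lower bounds are due to Allamigeon, Benchimol, Gaubert and Joswig [1]. Allamigeon, Gaubert and Vandame [3] extended them to all self-concordant barriers, but their instance is chosen after a bound on the barrier parameter. No such bound holds when $Q$ is unrestricted. Likewise, the exponential regularization paths of Gärtner, Jaggi and Maria [9] are built for a given quadratic term. In fact no single linear program is hard for every $Q$, since $Q$ can move the center next to the optimum. A barrier, however, belongs to the feasible region and should work for more than one objective. We therefore give the designer of $Q$ a list $c^1,\dots,c^r$ in advance, and study

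$$
\min_Q\ \max_{1\le i\le r}S(c^i,Q).\tag{4}
$$

For any prescribed $K\ge4n$, we obtain the following worst-case values of (4).

| Objectives | Diagonal $Q\succeq0$ | General $Q\succeq0$ |
|---|---|---|
| $r=1$ | $0$ | $0$ |
| $r=2$ | $2^{\Omega(n)}$ | at most $1$ |
| fixed $r\ge3$ | $2^{\Omega(n)}$ | $\Theta(n^{\lfloor(r-1)/2\rfloor})$ |
| $3\le r\le n/8$ | $2^{\Omega(n)}$ | $(n/r)^{\Theta(r)}$ |

The hard instances depend on $K$. Like those of [1, 3], they have very long coefficients, so they do not conflict with weakly polynomial bounds. The matrices in the upper bounds depend on $\tau$ and are built from nearly optimal solutions, so they show that the lower bounds are sharp but do not give an algorithm. Regularizations that change between iterations are not covered.

The proofs borrow several ideas. Lemma 2 is a many-fold version of the recursion in [1], and its order of growth is that of the maximal shadows of Amenta and Ziegler [4]. Black [5] flattened a hard polytope to defeat a whole family of simplex pivot rules. Black and Xue [6] glued $d+1$ flattened copies, with $\Theta(d^2)$ facets in all, to defeat every linear auxiliary objective. Our upper bound uses the max central path of [2]. The new ingredients are a cyclic arrangement of flattened copies that defeats all convex polynomials of a given degree, the sharing of one copy by many objectives, and the matching reduction to dimension $r-1$.

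Section 2 gives a condition on $R$ that forces many segments. Section 3 constructs polytopes on which every regularization in the class considered satisfies it for some objective. Section 4 proves the upper bounds.

## 2. Neighborhoods and corners of the regularized central path

If $f$ is affine and nonnegative on $P$, then for $x,x'\in P$ and $K\ge1$,

$$
x'\le Kx\quad\Longrightarrow\quad f(x')\le Kf(x).\tag{5}
$$

Indeed, for $K>1$ the point $(Kx-x')/(K-1)$ lies in $P$, and the case $K=1$ follows by taking a limit.

The first lemma contains the basic inequality. It also shows that $\mathcal N_K$ covers primal-dual neighborhoods and other barriers, with $K$ independent of $R$. Comparisons of this kind are known for $R=0$ [2, 3].

**Lemma 1.** *Let $x=x(\mu)$.*

1. *For every $x'\in P$,*
$$
\sum_{i=1}^n\frac{x_i'}{x_i}\le n+\frac{c^T(x'-x)}{\mu}+R(x')-R(x).\tag{6}
$$
2. *Let $\mu<\infty$ and $\omega\ge1$. If $x'\in P$, $A^Ty-\mu\nabla R(x')+z=c$, and $\mu/\omega\le x_i'z_i\le\omega\mu$ for all $i$, then $x'$ is $2n\omega^2$-close to $x$.*
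3. *If $x'$ solves (2) with the logarithmic barrier replaced by a $\nu$-self-concordant barrier $F$ for $P$, then $x'$ is $(n+2\nu+3)$-close to $x$.*

*Proof.* The vector $c/\mu+\nabla R(x)-(1/x_i)_i$ is orthogonal to $\ker A$. Multiplying it by $x'-x$ and using the convexity of $R$ gives (6).

Suppose that $c/\mu+\nabla R(x')+f$ is also orthogonal to $\ker A$, for some vector $f$. Subtracting and using the monotonicity of $\nabla R$, we get

$$
\sum_i x_i'/x_i\le n+f^T(x-x').\tag{7}
$$

For property 2 take $f=-z/\mu$. Then (7) gives $\sum_i x_i'/x_i+\omega^{-1}\sum_i x_i/x_i'\le n+n\omega$, which suffices.

For property 3 take $f=\nabla F(x')$. We use three facts from [11, Chapter 4], valid for $u,v$ in the relative interior of $P$, where $\|\cdot\|_u$ is the Hessian norm:

- $\nabla F(u)^T(v-u)\le\nu$;
- $(\nabla F(v)-\nabla F(u))^T(v-u)\ge\|v-u\|_u^2/(1+\|v-u\|_u)$;
- the unit ball of $\|\cdot\|_u$ centered at $u$ lies in $P$.

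The first fact and (7) give $x'\le(n+\nu)x$. Inequality (7) also gives $f^T(x-x')\ge-n$. With $v=(x+x')/2$, it follows that

$$
\|v-x'\|_{x'}-1\le\nabla F(v)^T(x-v)-f^T(v-x')\le\nu+n/2 .
$$

By the third fact, $|x_i-x_i'|\le\|x-x'\|_{x'}\,x_i'\le(n+2\nu+2)x_i'$. $\square$

Next we construct a polyhedron whose planar shadow has many corners, each too sharp to be cut by one segment.

**Lemma 2.** *Let $k\ge1$ and $m\ge2$ be integers, and let $\Gamma\ge1$. Put $N=k(m+1)$ and $J=\lfloor m^k/2\rfloor$. There are affine functions $\ell_1=0,\ell_2,\dots,\ell_N$ and numbers $0<g_0<\dots<g_{2J}=1$ such that*

$$
G=\{(\sigma,w,s)\in\mathbb R\times\mathbb R^{2k-2}\times\mathbb R:\ s\ge0,\ \ \sigma+\ell_h(w,s)\ge0,\ h=1,\dots,N\}
$$

*has the following properties.*

1. *$G$ contains the origin, and $G\cap\{\sigma\le g\}$ is bounded for every $g\ge0$.*
2. *The function $\phi(g)=\max\{s:(\sigma,w,s)\in G,\ \sigma\le g\}$ is concave and nondecreasing on $[0,\infty)$, with $\phi(0)>0$ and $\phi(1)=1$.*
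3. *For every odd $i<2J$,*
$$
\phi(g_{i-1})+\frac{g_i}{g_{i+1}}\,\phi(g_{i+1})<\frac{\phi(g_i)}{\Gamma}.\tag{8}
$$

*Proof.* Choose $T>0$ with $T^2>2\cdot4^k\Gamma$, and put $H_\theta(\alpha,\beta)=T^{-\theta/2}\alpha+T^{\theta/2}\beta$. For $j=1,\dots,k$, split the numbers $(2i-m)m^{k-j}$, $i=0,\dots,m$, into a set $\Theta_j^0$ (even $i$) and a set $\Theta_j^1$ (odd $i$). Set $(\alpha_0,\beta_0)=(\sigma,1)$, $w=(\alpha_j,\beta_j)_{1\le j<k}$ and $s=\alpha_k$. Impose $\sigma\ge0$, $s\ge0$, and

$$
\begin{aligned}
\alpha_j&\le H_\theta(\alpha_{j-1},\beta_{j-1}),&&\theta\in\Theta_j^0,\quad 1\le j\le k,\\
\beta_j&\le H_\theta(\alpha_{j-1},\beta_{j-1}),&&\theta\in\Theta_j^1,\quad 1\le j<k.
\end{aligned}\tag{9}
$$

We analyze this system first, and bring it to the stated form at the end.

The origin is feasible. If $\sigma\le g$, forward induction bounds all variables from above, and backward induction from $s\ge0$ then bounds them from below. This gives property 1.

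Starting from $(\bar\alpha_0,\bar\beta_0)=(\sigma,1)$, define for $j=1,\dots,k$

$$
\bar\alpha_j=\min_{\theta\in\Theta_j^0}H_\theta(\bar\alpha_{j-1},\bar\beta_{j-1}),\qquad
\bar\beta_j=\min_{\theta\in\Theta_j^1}H_\theta(\bar\alpha_{j-1},\bar\beta_{j-1}).
$$

These are positive, concave, nondecreasing functions of $\sigma\ge0$. Since $H_\theta$ is increasing in both arguments, they give the componentwise largest solution of (9). Hence $\phi=\bar\alpha_k$.

If $\alpha,\beta>0$ and $\lambda=\log_T(\alpha/\beta)$, then $H_\theta(\alpha,\beta)/\sqrt{\alpha\beta}$ lies between $T^{|\lambda-\theta|/2}$ and twice that number. Thus, for $\sigma>0$,

$$
\left|\log_T\frac{\bar\alpha_j}{\bar\beta_j}-Z_j\!\left(\log_T\frac{\bar\alpha_{j-1}}{\bar\beta_{j-1}}\right)\right|\le\log_T2,\qquad
Z_j(\lambda)=\frac{\operatorname{dist}(\lambda,\Theta_j^0)-\operatorname{dist}(\lambda,\Theta_j^1)}2 .
$$

Each $Z_j$ is 1-Lipschitz on $\mathbb R$. It maps each of the $m$ equal consecutive parts of $[-m^{k-j+1},m^{k-j+1}]$ affinely onto $[-m^{k-j},m^{k-j}]$, with slopes $+1,-1,+1,\dots$. By induction, $Z_k\circ\dots\circ Z_1$ maps the $m^k$ equal consecutive parts of $[-m^k,m^k]$ onto $[-1,1]$ in the same way. Its value at $2i-m^k$ is therefore $(-1)^{i+1}$.

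Put $g_i=T^{2i-m^k}$ for $0\le i\le2J$. The $k$ errors add up to at most $k\log_T2$. So the ratio $\phi(g_i)/\bar\beta_k(g_i)$ is at least $T/2^k$ for odd $i$, and at most $2^k/T$ for even $i$. Since $\bar\beta_k(g)$ is nondecreasing and $\bar\beta_k(g)/g$ is nonincreasing, each term on the left of (8) is at most

$$
\frac{2^k}{T}\,\bar\beta_k(g_i)\le\frac{4^k}{T^2}\,\phi(g_i).
$$

This proves (8).

Finally, rescale $\sigma$ and $s$ so that $g_{2J}=1$ and $\phi(1)=1$. Replace every component $w_l$ by $w_l+\delta\sigma$, with $\delta>0$ small. Every inequality of (9), written as "right side minus left side $\ge0$", now has a positive coefficient of $\sigma$. For $j=1$ this holds because $\delta$ is small, and for $j>1$ because $H_\theta(1,1)\ge2$. Dividing by these coefficients gives the form $\sigma+\ell_h(w,s)\ge0$, and the properties already proved are preserved. Including $\sigma\ge0$ there are at most $N$ such inequalities, and we repeat one if necessary. $\square$

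The next proposition shows that the regularized path must pass these corners if $R$ does not resist an increase of $s$. The magnitude of $R$ is not restricted.

**Proposition 1.** *Take $\phi$, $J$ and $g_i$ from Lemma 2 with $\Gamma=(n+1)K^2$. Let $g(x)$ be the gap of $x$ divided by a constant $\Delta>0$. Suppose that an affine function $s\ge0$ on $P$ satisfies*

$$
\max\{s(x):x\in P,\ g(x)\le\theta\}=\phi(\theta),\qquad0\le\theta\le1,\tag{10}
$$

*and that, for all $x,x'\in P$ with $g(x),g(x')\le1$,*

$$
s(x')\ge s(x)+\phi(0)/2\quad\Longrightarrow\quad R(x')\le R(x)+1.\tag{11}
$$

*Then $S(c,R)\ge J$ for the accuracy $\tau=\Delta g_0$.*

*Proof.* Let $x=x(\mu)$ satisfy $g(x)\le1$. Put $\theta=g(x)$ if $\mu<\infty$, and $\theta=1$ if $\mu=\infty$. We claim that

$$
s(x)\ge\phi(\theta)/(n+1).\tag{12}
$$

This is clear if $s(x)\ge\phi(\theta)/2$. Otherwise let $x'$ attain the maximum in (10). Then (11) applies, and the right side of (6) is at most $n+1$. So $x'\le(n+1)x$, and (5) gives (12).

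Now let $\tilde x$ be $K$-close to $x(\mu)$, with $g(\tilde x)\le1/K$. By (5), $g(\tilde x)/K\le g(x(\mu))\le1$ and $s(\tilde x)\ge s(x(\mu))/K$. From (12) and the concavity of $\phi$,

$$
s(\tilde x)\ge\phi(g(\tilde x))/\Gamma,\qquad\text{and}\qquad s(\tilde x)\ge1/\Gamma\ \text{ if }\mu=\infty.\tag{13}
$$

Inequality (8) with $i=2J-1$ gives $g_{2J-1}<1/\Gamma\le1/K$ and $\phi(g_{2J-2})<1/\Gamma$. By (10) and the second part of (13), an admissible curve therefore starts with $g>g_{2J-2}$. It ends with $g\le g_0$.

Fix an odd $i\le2J-3$, and suppose that no vertex of the curve has $g\in(g_{i-1},g_{i+1})$. Then one segment contains points $x^-,\tilde x,x^+$ at which $g$ equals $g_{i-1},g_i,g_{i+1}$. The point $\tilde x$ is a convex combination of $x^-$ and $x^+$, with weight at most $g_i/g_{i+1}$ on $x^+$. By (10) and (8), $s(\tilde x)<\phi(g_i)/\Gamma$, contrary to (13).

So the curve has a vertex, other than its endpoints, in each of $J-1$ disjoint ranges of $g$. It has at least $J$ segments. $\square$

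## 3. Lower bounds for every regularization

Each polytope below is described by $n$ affine functions, called slacks, that are required to be nonnegative. If the region is bounded and all slacks are positive at some point, the slack map is injective and carries the region onto a polytope of the form (1). The variables $x_i$ are the slacks.

Both constructions use a small parameter $\varepsilon>0$, which is chosen last. Constants in $O(\varepsilon)$ may depend on all earlier choices, but not on $\varepsilon$ or on the regularization. We write $e_i$ for the unit vectors, and begin with the matrices considered in [7].

**Theorem 1.** *For every integer $k\ge1$ and every $K\ge1$, there are a polytope with $n=10k+2$ variables and an accuracy $\tau>0$ such that, for every diagonal $Q\succeq0$,*

$$
\max\{S(e_1,Q),\,S(e_2,Q)\}\ge2^{2k-1}=2^{(n-7)/5}.
$$

*Proof.* Apply Lemma 2 with $m=4$ and $\Gamma=(n+1)K^2$, so that $N=5k$ and $J=2^{2k-1}$. For $(u,v,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{2k-2}$, consider the two groups of slacks

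$$
\begin{aligned}
&\lambda_1=1-u+v/2,&& v+\varepsilon^2\ell_h(\zeta/\varepsilon,4\lambda_1),\quad h=1,\dots,N;\\
&\lambda_2=1-v+u/2,&& u+\varepsilon^2\ell_h(\zeta/\varepsilon,4\lambda_2),\quad h=1,\dots,N.
\end{aligned}
$$

Since $\ell_1=0$, both $v$ and $u$ are slacks. We number them $x_1$ and $x_2$. The inequality $\lambda_1+\lambda_2\ge0$ gives $u+v\le4$, and property 1 of Lemma 2 then bounds $\zeta$. For small $\varepsilon$ all slacks are positive at $(1,1,0)$.

Let $t_1$ and $t_2$ be the sums of the entries $Q_{ii}$ over the two groups. By symmetry we may assume $t_2\ge t_1$, and we show that $c=e_1$ is hard.

Put $g=v/\varepsilon^2$ and $s=4\lambda_1$. The first group is nonnegative exactly when $(g,\zeta/\varepsilon,s)\in G$. If this holds and $g\le1$, then $0\le s\le1$ and $(u,v,\zeta)=(1-s/4,0,0)+O(\varepsilon)$. Up to $O(\varepsilon)$, the two groups then equal

$$
\left(\frac s4,\,0,\dots,0\right)\qquad\text{and}\qquad\left(\frac32-\frac s8,\ 1-\frac s4,\dots,1-\frac s4\right).\tag{14}
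$$

In particular the second group is positive. Hence $P\cap\{g\le1\}$ is an affine copy of $G\cap\{\sigma\le1\}$, the optimal value is zero, and (10) holds with $\Delta=\varepsilon^2$.

For the entries of (14), the derivative of $x_i^2/2$ with respect to $s\in[0,1]$ is at most $1/16$ in the first group and at most $-1/8$ in the second. As $t_1\le t_2$, points $x,x'$ as in (11) satisfy

$$
R(x')-R(x)\le t_2\left(-\frac{\phi(0)}{32}+O(\varepsilon)\right)\le0\tag{15}
$$

for a small $\varepsilon$ that does not depend on $Q$. Proposition 1 completes the proof. $\square$

Letting $Q$ depend continuously on the objective does not remove the difficulty.

**Corollary 1.** *Add to the polytope of Theorem 1 two nonnegative variables with $x_{n+1}+x_{n+2}=1$. Let $c\mapsto Q(c)$ be any continuous map from nonzero cost vectors to diagonal positive semidefinite matrices. Then $S(c,Q(c))\ge2^{2k-1}$ for some $c$ and some accuracy.*

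*Proof.* The leading $n\times n$ block of $Q(e_{n+1})$ satisfies (15) for one objective $e_j$, $j\in\{1,2\}$. For $c=e_{n+1}+\delta e_j$ with $\delta>0$ small, the leading block of $Q(c)$ still satisfies (11), because $P$ is bounded. Problem (2) separates into the old and the new variables. So an admissible curve for $c$ and the accuracy $\delta\tau$ projects to an admissible curve in $P$ for $e_j$ and $\tau$, and Proposition 1 applies. $\square$

General regularizations require more objectives. Fix integers $p\ge3$ and $q\ge1$, put $r=pq$, and let

$$
E=\Big\{\xi\in\mathbb R^r:\sum_i\xi_i=1\Big\}.
$$

Split $\{1,\dots,r\}$ into groups $I_1,\dots,I_p$ of size $q$, with group indices taken modulo $p$. Let $o_j$ be the centroid of the points $e_i$, $i\in I_j$. For $\kappa\ge0$ define

$$
a_j=(1+\kappa)o_{j+1}-\kappa o_{j+2},\qquad \xi^i(\lambda)=e_i+\lambda(a_j-e_i)\quad(i\in I_j).
$$

Thus the rays of each group point almost at the centroid of the next group.

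Fix a degree $D\ge1$ and a norm on the polynomials of degree at most $D$ on $E$. Let $\mathcal R$ be the set of those that are convex, vanish at $e_1$, and have norm one. This set is compact. The following lemma shows that each of its members decreases along one of the rays.

**Lemma 3.** *There are $\kappa\in(0,1)$ and $\gamma>0$ such that every $R\in\mathcal R$ has an index $i$ with*

$$
\frac{d}{d\lambda}R(\xi^i(\lambda))\le-\gamma,\qquad0\le\lambda\le\kappa.\tag{16}
$$

*Proof.* First take $\kappa=\lambda=0$, and suppose that all $r$ derivatives are nonnegative. By convexity $R$ is nondecreasing on each segment from $e_i$ to $o_{j+1}$, $i\in I_j$. Hence

$$
R(o_j)\le\frac1q\sum_{i\in I_j}R(e_i)\le\max_{i\in I_j}R(e_i)\le R(o_{j+1}).
$$

Going around the cycle forces equality everywhere. So $R$ takes a single value on all these segments and, being a polynomial, on the lines that contain them.

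The directions of these lines span the direction space of $E$. Indeed, their differences give all $e_i-e_l$ within a group, and their averages give all $o_{j+1}-o_j$. The convex hull of the lines is therefore $E$. Thus $R$ is convex and bounded above on $E$, so it is constant. This contradicts $R\in\mathcal R$.

The smallest of the $r$ derivatives at $\kappa=\lambda=0$ is thus a negative continuous function on $\mathcal R$. It is at most $-2\gamma$ for some $\gamma>0$. The derivatives are uniformly continuous in $(R,\kappa,\lambda)\in\mathcal R\times[0,1]^2$, so (16) holds for small $\kappa$. $\square$

We now place one copy of $G$ at each group, shared by the $q$ rays of that group.

**Theorem 2.** *Let $k,q,D\ge1$, $m\ge2$ and $p\ge3$ be integers with $(p-1)q=2k$, and let $K\ge1$. There are a polytope with*

$$
n=p\,\big(k(m+1)+q+1\big)
$$

*variables, $r=pq$ cost vectors $c^i\in\{0,1\}^n$, and an accuracy $\tau>0$ such that, for every convex polynomial $R$ of degree at most $D$,*

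$$
\max_{1\le i\le r}S(c^i,R)\ge\lfloor m^k/2\rfloor .
$$

*Proof.* Take $G$ from Lemma 2 with $\Gamma=(n+1)K^2$, and $\kappa,\gamma$ from Lemma 3. On $E$ define

$$
\lambda_j=1-\sum_{l\in I_j}\xi_l,\qquad\eta_j=(1+\kappa)\lambda_j-\sum_{l\in I_{j+1}}\xi_l .
$$

Let $E_j$ be the affine hull of $a_j$ and the points $e_l$, $l\in I_j$. Since $p\ge3$, the coordinates of $a_j$ in $I_j$ vanish. So $\lambda_j$ and the $\xi_l$, $l\in I_j$, are barycentric coordinates on $E_j$. The codimension of $E_j$ in $E$ is $r-1-q=2k-1$.

The function $\eta_j$ vanishes on $E_j$ and is positive at every $e_i$ with $i\notin I_j$. Complete it by an affine map $\zeta_j:E\to\mathbb R^{2k-2}$ so that $E_j=\{\eta_j=0,\ \zeta_j=0\}$.

The functions $\lambda_j$, $\eta_j$ and $\xi_l+\eta_j$ $(l\in I_j)$ are positive at every $e_i$ with $i\notin I_j$. Choose $\rho\in(0,\kappa]$ so that, for all $j$ and all $i\notin I_j$, they stay positive on the segment $\xi^i([0,\rho])$. For $j=1,\dots,p$, take the slacks

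$$
\lambda_j,\qquad\xi_l+\eta_j\quad(l\in I_j),\qquad\eta_j+\varepsilon^2\ell_h(\zeta_j/\varepsilon,\lambda_j/\rho)\quad(h=1,\dots,N).\tag{17}
$$

There are $n$ of them. The last $N$ slacks of group $j$ include $\eta_j$ itself, and on bounded sets they equal $\eta_j+O(\varepsilon)$. So for small $\varepsilon$ all slacks are positive at the centroid of $e_1,\dots,e_r$.

The region is bounded. Indeed, the $\lambda_j$ are nonnegative and add up to $p-1$, which bounds them and hence the $\eta_j$. The coordinates $\xi_l\ge-\eta_j$ are then bounded below, and they add up to one.

For $i\in I_j$, define $c^i$ by

$$
(c^i)^Tx=\eta_j+\sum_{l\in I_j\setminus\{i\}}(\xi_l+\eta_j),
$$

and put $g=(c^i)^Tx/\varepsilon^2$. The $r-1$ functions

$$
\sigma=\eta_j/\varepsilon^2,\qquad w=\zeta_j/\varepsilon,\qquad s=\lambda_j/\rho,\qquad\xi_l+\eta_j\quad(l\in I_j\setminus\{i\})\tag{18}
$$

have $e_i$ as their only common zero, so they are affine coordinates on $E$.

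At a feasible point we have $(\sigma,w,s)\in G$ and $\sigma\le g$, whence $s\le\phi(g)$. If $g\le1$, then $0\le s\le1$, while $\eta_j$, $\zeta_j$ and the last $q-1$ coordinates in (18) are $O(\varepsilon)$. Therefore

$$
\xi=\xi^i(\rho s)+O(\varepsilon).\tag{19}
$$

Conversely, take any $(\sigma,w,s)\in G$ with $\sigma\le1$, and set the last $q-1$ coordinates in (18) to zero. The resulting point has $g=\sigma$ and satisfies (19). The slacks of the other groups are positive there, by the choice of $\rho$. So is the remaining slack of group $j$, namely $\xi_i+\eta_j=1-\rho s+O(\varepsilon)$. The point is thus feasible. It follows that the optimal value is zero and that (10) holds for each $c^i$, with $\Delta=\varepsilon^2$.

Now let $R$ be given. As a function of $\xi$ it is a convex polynomial of degree at most $D$. If it is constant, (11) is trivial. Otherwise it equals a constant plus a positive multiple of some $R_0\in\mathcal R$. Choose $i$ for $R_0$ by Lemma 3. The members of $\mathcal R$ are uniformly Lipschitz on bounded sets. By (16) and (19), points as in (11) satisfy

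$$
R_0(\xi')-R_0(\xi)\le-\gamma\rho\,\phi(0)/2+O(\varepsilon)\le0
$$

for a small $\varepsilon$ that does not depend on $R$. Hence (11) holds for $R$, and Proposition 1 gives $S(c^i,R)\ge J$. $\square$

For instance, $p=3$, $q=k$ and $m=4$ give $n=18k+3$ variables and $3k$ objectives. For every convex quadratic term, with any center, one of these objectives needs $2^{2k-1}$ segments.

Since $K$ is arbitrary, Lemma 1 extends Theorems 1 and 2 in two ways. They hold for trajectories that stay in the primal-dual neighborhood of property 2, for any prescribed $\omega$, and start at a sufficiently large $\mu$. They also hold when the logarithmic barrier is replaced by any self-concordant barrier with parameter at most a prescribed $\nu$, even one chosen separately for each objective.

## 4. Upper bounds for the best regularization

Let $V(n,d)$ be the largest number of vertices of a polytope of dimension at most $d$ with at most $n$ facets. The next theorem uses a large quadratic term to keep all $r$ paths near a section of $P$ of dimension at most $r-1$.

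**Theorem 3.** *Let $P$ be as in (1), $\tau>0$ and $K\ge4n$.*

1. *For every $c$ there is a diagonal $Q\succeq0$ with $S(c,Q)=0$.*
2. *For all $c^1,\dots,c^r$ there is a matrix $Q\succeq0$ with $S(c^j,Q)\le V(n,r-1)-1$ for every $j$. In particular, one segment suffices when $r=2$.*

*Proof.* For part 1, set $Q_{ii}=\Lambda$ if $x_i$ vanishes on the optimal face, and $Q_{ii}=0$ otherwise. Inequality (6), with $\mu=\infty$ and $x'$ optimal, gives $\frac12x(\infty)^TQx(\infty)\le n$. As $\Lambda\to\infty$, every accumulation point of $x(\infty)$ is therefore optimal. For large $\Lambda$ the center already has gap at most $\tau$.

For part 2, choose for each $c^j$ a positive point of $P$ with gap at most $\tau/2$. Let $W$ be the linear span of these points, and put $\hat P=P\cap W$. Since $P$ is bounded and contains a positive vector, $b\ne0$. Hence $\dim\hat P\le r-1$. Take $Q=\Lambda\Pi$, where $\Pi$ is the orthogonal projector onto $W^\perp$.

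Fix $c=c^j$. The polytope $\hat P$ is again of the form (1). Let $\hat x(\mu)$ be its unregularized central path, and let $\hat g$ be the gap relative to $\hat P$.

We first show that, for large $\Lambda$, the points $x(\mu)$ and $\hat x(\mu)$ are 2-close for all $\mu\in[\tau/(2n),\infty]$. Write $f_\mu(x)=c^Tx/\mu-\sum_i\ln x_i$. On this range of $\mu$, these functions are uniformly bounded below on $P$. Take any sequences $\Lambda_l\to\infty$ and $\mu_l\to\mu$ in the range, and let $x^l$ be the corresponding solutions of (2). Then

$$
f_{\mu_l}(x^l)+\tfrac12\Lambda_l\|\Pi x^l\|^2\le f_{\mu_l}(\hat x(\mu)).
$$

Every accumulation point of $x^l$ is thus a positive point of $\hat P$ that minimizes $f_\mu$ on $\hat P$. So $x^l\to\hat x(\mu)>0$, and in the same way $\hat x(\mu_l)\to\hat x(\mu)$. The range of $\mu$ is compact, and the claim follows. We fix one $\Lambda$ that works for all $r$ objectives.

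It remains to follow $\hat x(\mu)$, which we do by the argument of [2]. For $\theta\in[0,\infty]$ let

$$
M_i(\theta)=\max\{x_i:x\in\hat P,\ \hat g(x)\le\theta\}.
$$

Apply (6) to $\hat P$ with $R=0$. Taking $x'$ optimal gives $\hat g(\hat x(\mu))\le n\mu$. Taking next a maximizer for $M_i(n\mu)$, we obtain

$$
M(n\mu)/(2n)\le\hat x(\mu)\le M(n\mu).\tag{20}
$$

Let $0=\theta_0<\dots<\theta_L$ be the values of $\hat g$ at the vertices of $\hat P$, so that $L\le V(n,r-1)-1$. The vertices of the image of $\hat P$ under $(\hat g,x_i)$ are images of vertices of $\hat P$. Hence each $M_i$ is affine on every interval $[\theta_{l-1},\theta_l]$, and constant beyond $\theta_L$.

Let $\pi(\theta_l)$ be the average of $n$ points attaining $M_1(\theta_l),\dots,M_n(\theta_l)$. Extend $\pi$ by linear interpolation, and as a constant beyond $\theta_L$. For every $\theta$,

$$
\pi(\theta)\in\hat P,\qquad\hat g(\pi(\theta))\le\theta,\qquad M(\theta)/n\le\pi(\theta)\le M(\theta).
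$$

By (20), $\pi(n\mu)$ is $2n$-close to $\hat x(\mu)$. It is therefore $4n$-close to $x(\mu)$ whenever $n\mu\ge\tau/2$. The point $\pi(\tau/2)$ has gap at most $\tau$ in $P$. So $\pi$, traversed from $\theta=\infty$ to $\theta=\tau/2$, is an admissible curve with at most $L$ segments. $\square$

Finally, we combine Theorems 2 and 3. Let $\Sigma_K(n,r)$ be the supremum of (4), with the minimum taken over all $Q\succeq0$. The supremum runs over all polytopes (1) with at most $n$ variables, all lists of at most $r$ objectives, and all accuracies $\tau>0$.

**Corollary 2.** *Let $K\ge4n$. For fixed $r\ge3$ and $n\to\infty$,*

$$
\Sigma_K(n,r)=\Theta\big(n^{\lfloor(r-1)/2\rfloor}\big),
$$

*with constants that depend only on $r$. For $3\le r\le n/8$,*

$$
\ln\Sigma_K(n,r)=\Theta\big(r\ln(n/r)\big),
$$

*with absolute constants.*

*Proof.* By McMullen's upper bound theorem [10], a polytope of dimension $d\ge1$ with at most $n$ facets has at most

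$$
\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}
$$

vertices. With $k=\lfloor(r-1)/2\rfloor$ and $3\le r\le n$, this gives $V(n,r-1)\le2(3n/k)^k$. Theorem 3 then yields both upper bounds.

For the first lower bound, apply Theorem 2 with this $k$, $D=2$, $q=1$ and $p=2k+1\le r$. Take the largest $m$ with $(2k+1)(k(m+1)+2)\le n$. For fixed $r$ we have $m=\Theta(n)$, so $\lfloor m^k/2\rfloor=\Omega(n^k)$.

For the second, take $D=2$, $p=3$, $q=k=\lfloor r/3\rfloor$ and $m=\lfloor n/r\rfloor-3$. There are $3k\le r$ objectives and $3k(m+2)+3\le r(m+3)\le n$ variables. Since $m\ge\max\{5,\,n/(2r)\}$, we get $\ln\lfloor m^k/2\rfloor=\Omega(r\ln(n/r))$. $\square$

Theorem 2 holds for every $D$, so Corollary 2 is unchanged if the minimum in (4) is taken over all convex polynomials of any prescribed degree $D\ge2$. In the worst case, quadratic regularizations already achieve the best order possible in that class.

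## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM Journal on Applied Algebra and Geometry 2 (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L.A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, Proceedings of STOC 2022, arXiv:2201.02186.

[4] N. Amenta, G.M. Ziegler, Deformed products and maximal shadows of polytopes, Contemporary Mathematics 223 (1999) 57–90.

[5] A.E. Black, Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886.

[6] A.E. Black, L. Xue, Any proof of polynomial Hirsch must be completely incoherent, arXiv:2607.11628.

[7] J. Castro, J. Cuesta, Existence, uniqueness, and convergence of the regularized primal-dual central path, Operations Research Letters 38 (2010) 366–371.

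[8] J. Castro, J. Cuesta, Quadratic regularizations in an interior-point method for primal block-angular problems, Mathematical Programming 130 (2011) 415–445.

[9] B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, arXiv:0903.4817.

[10] P. McMullen, The maximum numbers of faces of a convex polytope, Mathematika 17 (1970) 179–184.

[11] Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, 2004.
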